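# Zero-point correction to the spontaneous firing rate of an excitable system with slow channel noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recovery channels are slow and the noise from fast channels is weak, a neuron fires spontaneously because a run of slow channel events carries it to the knee of the voltage nullcline. There is no saddle at the knee, so Kramers theory does not apply. We prove a law that takes its place. Consider the stochastic Morris–Lecar model with $M\to\infty$ potassium channels of rate $\beta_{\rm K}$, and sodium channels of rate $\beta_{\rm Na}$, where $M/\beta_{\rm Na}=O(\beta_{\rm K}^{1/3})$. For $\beta_{\rm K}$ of order $M^{-3/2}$, we show that the firing time is asymptotically exponential and find its mean, prefactor included. The threshold is displaced by the ground state energy of a random Schrödinger operator, with $\beta_{\rm K}M^{3/2}$ in the role of Planck's constant. We then treat any number of slow gating variables, as in models of Hodgkin–Huxley type, assuming that the fold has a single, regular, most accessible point. The large-$M$ firing barrier is $S+\mathcal E\beta_{\rm K}^{2/3}+o(\beta_{\rm K}^{2/3})$. Here $S$ is the fast-slow prediction, and $\mathcal E$ solves a convex variational problem of Choquard type that depends only on data at that point.

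---

A small neuron can fire with no input, because its ion channels open and close at random [1]. The rate of these spontaneous action potentials (SAPs) limits how small a reliable neuron can be. One would like to compute this rate from the number of channels and the kinetics of a single channel.

The simplest setting is the Morris–Lecar (ML) model. With unit capacitance, $n$ of $N$ sodium channels open, and a fraction $w=m/M$ of potassium channels open,
$$
\dot v=\frac nN f_{\rm Na}(v)+wf_{\rm K}(v)+f_{\rm l}(v)+I_{\rm app},\qquad f_i(v)=g_i(v_i-v). \tag{1}
$$
A channel of type $i$ opens at rate $\beta_ia_i(v)$ and closes at rate $\beta_ib_i(v)$, with $b_{\rm Na}=1$. Sodium channels are fast and potassium channels are slow. The deterministic limit may have just one fixed point, in which case no stable manifold marks a threshold.

Early estimates of the firing rate froze $w$ and applied Kramers theory to the voltage [2,3]. Newby, Bressloff and Keener [4] showed by WKB analysis and simulation that this misses the main mechanism, in which potassium channels close until the resting voltage is lost (see also [5]). They called for an alternative to Kramers theory, and for an extension to the Hodgkin–Huxley model.

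The natural candidate is the opposite fast-slow reduction: slave $v$ to $w$, and record a spike when $w$ passes the knee of the nullcline [4,6]. This reduction fails at the knee, where the voltage stops being fast. That is exactly where the decision to fire is made.

Other theories leave this region unresolved. Large deviation principles for hybrid systems [7] and the ghost separatrix of [8] lead to optimization problems that are solved numerically. Sharp rate formulas for irreversible diffusions [9] concern passage over a saddle. The deterministic delay at a fold is classical [10], and noisy passage has been studied when the slow variable moves deterministically [11]. The closest precedent we know for our second theorem is formal: instanton calculations for a double well driven by strongly colored Gaussian noise, which produce corrections in fractional powers of the correlation time [12].

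Here we resolve the passage through the fold when both variables are noisy, the fast noise being weak in the sense of (4) below. We obtain (i) a sharp firing law for the ML model at the scale where the reduction first fails, and (ii) a two-thirds law for the barrier with any number of slow variables.

We work with a general hybrid model,
$$
\dot v=I(v,n,w),\qquad w\to w+\ell/M\ \text{ at rate }\ \delta Mq_\ell(v,w). \tag{2}
$$
Here $w\in\mathbb R^d$, and $\ell$ runs over a finite set of integer vectors that positively span $\mathbb R^d$. The variable $n$ is a finite chain with irreducible generator $\epsilon^{-1}Q(v)$, possibly trivial. All coefficients are smooth. In the ML model, $\delta=\beta_{\rm K}$, $\epsilon=1/\beta_{\rm Na}$, $q_+=a_{\rm K}(v)(1-w)$ and $q_-=b_{\rm K}(v)w$.

The voltage ranges over an interval $[v_-,v_1]$, with $I>0$ at $v_-$. The *firing time* $\tau$ is the first time that $v=v_1$. Let $\langle\cdot\rangle$ denote the equilibrium average over $n$, put $F=\langle I\rangle$, and let $\gamma$ solve $Q\gamma=F-I$ with $\langle\gamma\rangle=0$.

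We make two assumptions on a region $\mathcal O$ of slow states.

**(A1)** In some smooth voltage coordinate, $F(\cdot,w)$ has a nondegenerate interior minimum at $v_f(w)$, with $F_v<0$ to its left and $F_v>0$ to its right.

Put $y(w)=-F(v_f(w),w)$. The *fold* is the set $\{y=0\}$. For $y\ge0$, let $V(w)\le v_f(w)$ be the resting voltage, so that $F(V,w)=0$. The reduced chain has rates $\delta Mq_\ell(V(w),w)$, and its drift and Hamiltonian are
$$
g(w)=\sum_\ell \ell\,q_\ell(V,w),\qquad H(w,p)=\sum_\ell q_\ell(V,w)(e^{p\cdot\ell}-1).
$$
Let $w_0$ be a linearly stable zero of $g$ with $y(w_0)>0$. The quasipotential $U(w)$ is the infimum of the action $\int\sup_p[p\cdot\dot w-H(w,p)]$ over paths from $w_0$ to $w$ in $\mathcal O\cap\{y\geq0\}$. The fast-slow prediction for the barrier is $S=\inf_{y=0}U$.

**(A2)** For some $c_0>0$, the set $\{U\le S+c_0\}$ is compact and interior to $\mathcal O$. On it the rates are positive, and the flow of $g$ converges to $w_0$. On the fold, $U=S$ at exactly one point $w_f$, and $g\cdot\nabla y>0$ there.

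The last condition excludes folded singularities at $w_f$. The process starts at rest, meaning that $v=V(w_0)$ and $w=w_0+O(1/M)$.

Define, at the point $(v_f(w_f),w_f)$,
$$
j=-\tfrac12F_{vv}\nabla_wF,\qquad \nu^2=\tfrac12F_{vv}^2\langle\gamma(I-F)\rangle,\qquad \Lambda(\vartheta)=H(w_f,-\vartheta j). \tag{3}
$$
These quantities do not depend on the voltage coordinate. The convex function $\Lambda$ has $\Lambda(0)=0$, $\Lambda'(0)<0$, and one positive zero $\theta$. Two parameters govern the passage through the fold:
$$
\mu=M\delta^{2/3},\qquad \chi=\nu^2\lim\frac{\epsilon M}{\delta^{1/3}}. \tag{4}
$$
We assume throughout that the limit in (4) exists and is finite. Roughly, $\mu$ counts the slow channel events during the passage, and $\chi$ measures the fast noise.

For the ML model, assume $a_{\rm K}'>0>b_{\rm K}'$, $v_{\rm Na}>v_{\rm K}$ and $f_{\rm l}(v_{\rm K})+I_{\rm app}>0$. Assume that the nullcline $w=\mathcal W(v)$ has a nondegenerate minimum $(v_f,w_f)$ with $0<w_f<1$, and no other critical point in $(v_{\rm K},v_1]$. Assume finally that $r:=q_-/q_+<1$ at this knee, so that the rest state lies on the left branch.

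In the coordinate $\int dv/|f_{\rm K}|$ one has $F=\mathcal W-w$. Hence (A1) holds for all $w\in[0,1]$. The function $\Theta(w)=\log(q_+/q_-)(V(w),w)$ is strictly decreasing, so (A2) holds too. With $q_0=q_\pm(V(w_0),w_0)$, set
$$
S=\int_{w_f}^{w_0}\Theta\,dw,\qquad 
T_M=\sqrt{\frac{2\pi}{M|\Theta'(w_0)|}}\;\frac{e^{MS}}{\delta\, q_0\,(r^{-1/2}-r^{1/2})}. \tag{5}
$$

The history of the potassium channels near the knee is described by a random *valley* $Z(t)$, $t\in\mathbb R$, built from the values of $q_\pm$ at the knee.

- For $t\ge0$, $Z$ is a walk from $0$ with upward rate $q_+$ and downward rate $q_-$, conditioned never to become negative.
- For $t<0$, $Z$ is an independent walk with the two rates interchanged, descending from $+\infty$ and first reaching $0$ at time $0$. It is obtained by joining independent first passages from $k+1$ to $k$, for $k\ge0$.

Let $B$ be an independent two-sided Brownian motion, and let $\lambda$ be the ground state energy of
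$$
-\hbar^2\frac{d^2}{dt^2}+Z(t)-\sigma\dot B(t),\qquad \hbar^2=\frac{\mu^3}{j},\quad \sigma^2=\frac{\mu^2\chi}{j^2}. \tag{6}
$$
Write $\lceil\lambda\rceil_\phi$ for the smallest element of $\mathbb Z+\phi$ that exceeds $\lambda$. Finally, put $G(s)=-\Lambda(\theta s)$, which is positive on $(0,1)$, and define
$$
\mathcal E(\chi)=\min_{0\le\rho\in H^1_0(0,1)}\mathcal J(\rho),\qquad 
\mathcal J(\rho)=\int_0^1\Big[\frac\theta4\rho'^2+\frac{G(s)}{\rho}-\frac{\chi\theta^2}{2}\rho\Big]ds. \tag{7}
$$

**Theorem 1.** *Consider the ML model under the assumptions above, with $N$ fixed and $M\to\infty$.*

*(i) Suppose that $\mu$ converges to a limit in $(0,\infty)$, which is used in (6), and that $Mw_f\to\phi$ modulo $1$. Then $\tau/\mathbb E\tau$ converges in law to a unit exponential variable, and*
$$
\frac1{\mathbb E\tau}\sim\frac{\mathcal K}{T_M},\qquad \mathcal K=\mathbb E\big[r^{\lceil\lambda\rceil_\phi}\big]\in(0,\infty). \tag{8}
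$$

*(ii) Suppose that $\mu\to\infty$ and $\delta M\log M\to0$. Then $\log(\mathbb E\tau/T_M)=\mu\,(\mathcal E(\chi)+o(1))$.*

**Theorem 2.** *Consider (2) in any dimension $d$, under (A1) and (A2). Hold $\delta$ and $\epsilon M$ fixed as $M\to\infty$, and then let $\delta\to0$ subject to (4). If $t_M\to\infty$ and $\log t_M=o(M)$, then*
$$
\limsup_{M\to\infty}\Big|-\frac1M\log\mathbb P(\tau\le t_M)-S-\mathcal E(\chi)\,\delta^{2/3}\Big|=o(\delta^{2/3}). \tag{9}
$$

Neither answer depends on the detection level $v_1$. The inner limit in Theorem 2 is the WKB limit of [4].

The mechanism is as follows. Near the fold the voltage solves a Riccati equation, which blows up when an associated Schrödinger operator has a negative eigenvalue. This correspondence is classical in the theory of disordered systems [13]. Here the potential is the history of the slow channels. To fire, the neuron must close more channels than are needed to reach the knee, and the excess must be greater than the zero-point energy $\lambda$. Each further closing has probability $r$, which gives (8).

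For $\phi\neq0$, the reduced chain passes the knee at asymptotic rate $r^{\lceil0\rceil_\phi}/T_M$. This is the classical limit $\hbar\to0$, $\sigma=0$ of (8). (Oscillations of the rate with channel number were noted in [14].) When $\sigma=0$ and $\hbar>0$, the variable $\lambda$ is positive and unbounded, so the true rate is strictly smaller. Without fast noise, the reduction is therefore already wrong by a constant factor when $\beta_{\rm K}$ is of order $M^{-3/2}$. In the range of part (ii) it is wrong by a diverging factor.

The functional $\mathcal J$ is coercive, lower semicontinuous and strictly convex, and it is finite at $\rho=s(1-s)$. It therefore has a unique minimizer. It follows that $\mathcal E(0)>0$, and that $\mathcal E$ is concave and strictly decreasing. Dropping $G$ gives a lower bound, and the trial function $\chi\theta s(1-s)/2$ gives an upper bound. Together they show that
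$$
\mathcal E(\chi)=-\theta^3\chi^2/48+O(1/\chi)\qquad(\chi\to\infty).
$$
The leading term is what one obtains by freezing $w$, applying Kramers theory, and optimizing over the frozen value. Thus the correction changes sign at exactly one value of $\chi$. A Langevin approximation would replace $G$ by a multiple of $s(1-s)$. For $\chi=0$, (7) would then be the one-dimensional Choquard problem [15], written in mass coordinates.

In summary, for slow recovery and weak fast noise, a ground state problem at the fold replaces the saddle of Kramers theory. Theorem 2 allows slow sodium inactivation and multistate potassium channels, although we have not checked (A1) and (A2) for particular Hodgkin–Huxley parameter values. We prove the sharp prefactor only for the ML model. We do not treat fast noise stronger than (4), or the values of $\delta$ between those of Theorem 1(ii) and Theorem 2.

## Supplementary: the outer region

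The proofs use perturbed test functions [16] away from the fold and a scaling limit near it. We write $\mathbb L$ for the generator of (2).

Rescale $v$ so that $F_{vv}=2$ at the fold point. Then $\nabla y(w_f)=j$ and $\nu^2=2\langle\gamma(I-F)\rangle$. Put $h=\delta^{1/3}$, so that $\mu=Mh^2$. In both theorems $\mu$ is bounded below and $\epsilon M\le Ch$. Hence $\epsilon\le C\delta$.

A large parameter $K$ is sent to infinity last, and $o_K(1)$ denotes an error that vanishes in this iterated limit. Constants $c,C$ are independent of $M$, $\delta$ and $K$.

By (A1), $F+y\asymp(v-v_f)^2$. For $y>0$ and $v\le v_f$, put $x=v-V(w)$. Then
$$
F=-\kappa x,\qquad \kappa\asymp\sqrt y+|v-v_f|,\qquad |\nabla V|\le C/\sqrt y, \tag{S.1}
$$
where $\kappa$ is a smooth function of $(v,V,w)$. Put $v_s=v_f-2c_*\sqrt y$, with $c_*<1/4$ so small that
$$
F\le -y/2+C(v_s-v)_+^2\qquad(v\le v_f). \tag{S.2}
$$

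The *outer region* is $\{y>Kh^2,\ v<v_f\}$. A state in it is *safe* if $v\le v_s$. The process can leave the outer region *into the layer* $\{y\le Kh^2\}$, or *over the knee* $\{v\geq v_f\}$.

Let $\psi(v,w)$ be smooth. Since $Q\gamma=F-I$, the fast part $I\partial_v+\epsilon^{-1}Q$ of $\mathbb L$ maps $e^{M\psi}(1+\epsilon M\gamma\psi_v)$ to
$$
Me^{M\psi}\big[F\psi_v+O(\epsilon M\psi_v^2+\epsilon|\psi_v|+\epsilon|\psi_{vv}|)\big]. \tag{S.3}
$$

**Lemma 1.** *Let $L\ge1$, and let $D(w)>0$ have bounded ratios between neighboring lattice points. For large $K$ and small $\delta$, there is $\Xi>0$ with $\Xi\ge\frac12e^{LMy}$ over the knee, $\Xi\le2e^{-LMy}$ at safe states, and*
$$
\mathbb L(D\Xi)\le C_L\,\delta M\,D\,e^{-LMy}\quad\text{in the outer region.}
$$

*Proof.* Take $\Xi=e^{M\psi}(1+\epsilon M\gamma\psi_v)$ with $\psi=L[y+\sqrt y\,(v-v_f)/c_*]$. The two pointwise bounds are immediate.

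We have $\epsilon M\le C\sqrt{y/K}$ and $\epsilon=o(y)$. By (S.2) and (S.3), the fast part of $\mathbb L\Xi$ is at most
$$
M\psi_ve^{M\psi}\big[-y/4+C(v_s-v)_+^2\big].
$$
For $v\ge v_s$ this is at most $-cK^{3/2}\delta M\,\Xi$. In that range $|\nabla_w\psi|\le CL$, so the slow jumps contribute at most $C_L\delta MD\Xi$. The total is negative for large $K$.

For $v<v_s$, write $e^{M\psi}=e^{-LMy-u}$ with $u=M\psi_v(v_s-v)$. The fast part is at most
$$
Cu^2e^{-u}e^{-LMy}/(M\psi_v)\le C\delta Me^{-LMy},
$$
because $\delta M^2\sqrt y\ge\mu^2$. Since $\psi$ increases in $v$, we have $\Xi\le C_Le^{-LMy}$ after any slow jump. This bounds the remaining terms. ∎

## Supplementary: passage through the layer

In this section $\delta\to0$. Either $\mu\to\infty$, or we are in the setting of Theorem 1(i). Start the process at time $0$, and define
$$
X(t)=\frac{v(t/h)-v_f(w(0))}{h},\qquad Y(t)=\frac{y(w(t/h))}{h^2},\qquad W(t)=\frac1h\int_0^{t/h}(I-F)\,dt'.
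$$
We consider *entry states*, meaning those with $w(0)=w_f+o(1)$, $X(0)\le o(1)$ and $K-C/\mu\le Y(0)\le K$. All statements below hold along every sequence of entry states, and hence uniformly. Passing to a subsequence, we may assume that $Y(0)$ converges.

Fix $T$. Suppose that $|Y|$, $|W|$ and $\mu^{-1}$ times the number of slow jumps are at most $A$ on $[0,T]$. Then $dX=h^{-2}F\,dt+dW$, where
$$
h^{-2}F=X^2-Y+o(1)\ \text{ for bounded }X,\qquad h^{-2}F\ge cX^2-C_A\ \text{ for all }X. \tag{S.4}
$$
Comparing $X-W$ with a solution of $\dot z=cz^2-C_A$ gives the following fact.

**(R)** We have $X(t)\ge-C_A-C/t$. Once $X$ exceeds a large constant depending on $A$, the neuron fires within a further rescaled time $C/X$.

Call the following Lévy process the *model pair*. Its first component jumps by $j\cdot\ell/\mu$ at rate $\mu q_\ell$, with the rates evaluated at the fold point. Its second component is an independent Brownian motion of variance $\chi/\mu$. After firing, we continue $(Y,W)$ with the increments of an independent model pair.

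**Lemma 2.** *If $\mu$ has a finite limit, $(Y,W)$ converges in law to the model pair. If $\mu\to\infty$, it satisfies a large deviation principle in the uniform norm, with speed $\mu$ and good rate function*
$$
\mathcal I(Y,W)=\int_0^T\sup_{\vartheta,\varsigma}\big[-\vartheta\dot Y+\varsigma\dot W-\Lambda(\vartheta)-\chi\varsigma^2/2\big]dt,\qquad (Y,W)(0)=(K,0).
$$

*Proof.* Let $\gamma_2$ solve $Q\gamma_2=\langle\gamma(I-F)\rangle-\gamma(I-F)$. For fixed $\vartheta,\varsigma$, put $b=\mu\varsigma/h$, so that $\epsilon b=O(h^2)$. Consider the process
$$
e^{-\mu\vartheta Y+\mu\varsigma W}(1+\epsilon b\gamma+\epsilon^2b^2\gamma_2).
$$
Its drift in rescaled time is the process itself multiplied by
$$
\mu\Big[\sum_\ell q_\ell(v,w)\big(e^{-\vartheta\ell\cdot\nabla y}-1\big)+\frac{\epsilon M}{h}\langle\gamma(I-F)\rangle\varsigma^2+o(1)\Big]. \tag{S.5}
$$
The bracket is bounded, and slow jumps occur at rate $O(\mu)$. The maximal inequality therefore gives tightness when $\mu$ is bounded. When $\mu\to\infty$, it gives exponential tightness with a uniform modulus of continuity. In particular, the hypothesis of (S.4) fails with arbitrarily small probability, or arbitrarily large exponential cost, when $A$ is large.

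Let $t_0=h^{1/4}$. Let $t_1$ be the first time after $t_0$ at which $|v-v_f|$ or $|w-w(0)|$ exceeds $\sqrt h$, or the neuron has fired. On $[t_0,t_1)$, the bracket in (S.5) equals $\Lambda(\vartheta)+\chi\varsigma^2/2+o(1)$.

Replace the increments of $(Y,W)$ outside this interval by those of a model pair. By (R), if $t_1<T$ then the neuron has fired by time $t_1+o(1)$. So the replacement affects only two intervals of length $o(1)$, and is negligible in either sense.

For the modified process, (S.5) shows that an increment over time $t$ has conditional Laplace transform
$$
\exp\big(\mu[t\Lambda(\vartheta)+t\chi\varsigma^2/2+o(1)]\big).
$$
For bounded $\mu$, this identifies the finite-dimensional limits. For $\mu\to\infty$, the limiting exponent is finite and differentiable, so the Gärtner–Ellis theorem [17] gives the finite-dimensional large deviation principles. Tightness, or exponential tightness, completes the proof. ∎

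On $[0,T-1]$, define the quadratic form
$$
\mathcal Q(\psi)=\int(\dot\psi^2+Y\psi^2)\,dt-\int\psi^2\,dW,
$$
where the last term is defined by integration by parts. Let $\lambda^D_T$ and $\lambda^N_T$ be its minima over normalized $\psi$ in $H^1_0$ and in $H^1$. Suppose that the driving paths converge, with the bounds assumed in (S.4), and evaluate these minima on the limiting path. Two deterministic implications follow.

**(F)** *If $\lambda_T^D<0$, the neuron fires before rescaled time $T$.*

Choose $\psi$ with compact support in $(0,T-1)$ and $\mathcal Q(\psi)<0$. If $X$ stayed bounded on this support, multiplying (S.4) by $\psi^2$ and integrating by parts would give
$$
\mathcal Q(\psi)=\int(\dot\psi+X\psi)^2dt+o(1),
$$
which is impossible. By (R), $X$ is bounded below there. So it becomes large, and the neuron fires.

**(N)** *If $\lambda^N_T>0$, the neuron has not fired by rescaled time $T-1$, and $X(T-1)\le o(1)$.*

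Let $\psi>0$ be the Neumann ground state. Then $\bar X=-\dot\psi/\psi$ vanishes at both ends and solves $d\bar X=(\bar X^2-Y+\lambda_T^N)dt+dW$. By (S.4) and Gronwall's inequality, $X\le\bar X+o(1)$.

Fix $K'\ge2K$. Call a path *regular* if, on $[T-1,T]$, $Y$ exceeds both $K'$ and a large constant, and the oscillations of $Y$ and $W$ are less than small fixed multiples of $Y(T)$ and $\sqrt{Y(T)}$. For a regular path, (N) and (S.4) give $X(T)\le-\sqrt{Y(T)}/2$. The final state is then safe.

Let $p_-$ be the probability of firing by rescaled time $T$. Let $1-p_+$ be the probability that the neuron has not fired by then and is in a safe state with $Y\ge K'$. Thus $p_-\le p_+$.

**Proposition 3.** *Let first $\delta\to0$, then $T\to\infty$, and then $K\to\infty$, with $K'$ any function of $K$ as above.*

*(a) In the setting of Theorem 1(i), $e^{\theta\mu Y(0)}p_\pm\to\mathcal K$.*

*(b) If $\mu\to\infty$, then $\mu^{-1}\log p_\pm+\theta K\to-\mathcal E(\chi)$.*

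*Proof of (a).* The model pair is regular with probability tending to one as $T\to\infty$. By Lemma 2, (F) and (N), the limit points of $p_\pm$ lie between $\mathbb P(\lambda^D_T<0)$ and $\mathbb P(\lambda_T^N\le0)$, up to an error that vanishes as $T\to\infty$.

Multiply time by $\mu$ and energy by $\mu/j$. The operator of $\mathcal Q$ becomes (6), with $Z$ replaced by an unconditioned walk with rates $q_\pm$. This walk starts at $k_0=\mu Y(0)/j\in\mathbb Z-\phi$. Also $e^{-\theta j}=r$, so $e^{\theta\mu Y(0)}=r^{-k_0}$.

We split the walk at its first minimum, as in [18]. The minimum equals $k_0-k$ with probability $(1-r)r^k$. Given $k$, the descent is the Doob transform of the walk by $r^z$, which interchanges the two rates. The remainder is conditioned to stay at or above the minimum. Seen from the minimum, the path is therefore the valley $Z$, cut off on the left where it first reaches $k$.

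Three facts about the valley are needed.

*A uniform lower tail.* Partition the time domain into intervals $\Delta$ with lengths in $[l,2l]$, and let $o_\Delta$ be the oscillation of $B$ on $\Delta$. Integration by parts gives
$$
\Big|\int_\Delta\psi^2dB\Big|\le o_\Delta\int_\Delta\big(\psi^2/l+4|\psi\dot\psi|\big).
$$
So, for either boundary condition, the form of (6) is at least
$$
\frac{\hbar^2}2\int\dot\psi^2+\sum_\Delta\big(\min_\Delta Z-\xi_\Delta\big)\int_\Delta\psi^2,\qquad \xi_\Delta=\frac{\sigma o_\Delta}l+\frac{8\sigma^2o_\Delta^2}{\hbar^2}. \tag{S.6}
$$
For small $l$, Gaussian tails give $\mathbb E\,r^{-2\xi_\Delta}\le C$. The mean number of visits of $Z$ to each level is bounded. Hence the lowest eigenvalue $\lambda'$ of any of these truncations satisfies
$$
\mathbb E\,r^{2\lambda'}\le C\,\mathbb E\sum_\Delta r^{2\min_\Delta Z}\le C'. \tag{S.7}
$$

*Independence of the boundary.* Almost surely, $Z$ grows linearly at both ends, while $\xi_\Delta$ grows at most logarithmically. The potential in (S.6) therefore tends to infinity. By compactness, $\lambda$ is attained, and the ground state is positive. Splitting a test function with a slowly varying partition of unity shows that the Dirichlet and Neumann eigenvalues on exhausting intervals both converge to $\lambda$. The same holds on a half-line.

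*Absence of atoms.* If $\sigma>0$, condition on $Z$ and on the part of the noise orthogonal to $B(1)-B(0)$. The eigenvalue is strictly monotone in this remaining Gaussian variable. If $\sigma=0$, the eigenvalue is positive. It decreases strictly when the first holding time at level $0$ is lengthened, because inserting a constant piece into the ground state adds mass and no energy. That holding time is exponential and independent of the rest. In both cases the eigenvalue has no atoms, on the line or on a half-line.

Now let $T\to\infty$. Both bounds for $r^{-k_0}p_\pm$ take the form
$$
\sum_{i\in\mathbb Z+\phi,\ i\ge-k_0}(1-r)\,r^i\,\mathbb P\big(\lambda^{(k_0+i)}<i\big),
$$
where $\lambda^{(k)}$ is the Dirichlet or Neumann eigenvalue of the valley cut off at level $k$. By (S.7), the terms are at most $Cr^{|i|}$. As $K\to\infty$, the sum tends to $\sum_i(1-r)r^i\,\mathbb P(\lambda<i)=\mathcal K$, which is finite and positive. ∎

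*Proof of (b).* For a normalized $\psi$, put $s(t)=\int_t^\infty\psi^2$ and $\rho(s(t))=\psi(t)^2$. Since $ds=-\rho\,dt$,
$$
\mathcal J(\rho)=\theta\int\dot\psi^2dt+\int G(s(t))\,dt-\frac{\chi\theta^2}2\int\psi^4dt.
$$
Insert $\vartheta=\theta s(t)$ and $\varsigma=\theta\psi^2$ into $\mathcal I$, and integrate by parts. This gives
$$
\mathcal I(Y,W)\ge\theta K+\mathcal J(\rho)-\theta\mathcal Q(\psi), \tag{S.8}
$$
with equality when
$$
\dot Y=-\Lambda'(\theta s(t)),\qquad \dot W=\chi\theta\psi^2. \tag{S.9}
$$

*Lower bound on $p_-$.* Add $\eta[s(1-s)]^{3/4}$ to the minimizer of (7). This changes $\mathcal J$ by an amount that vanishes with $\eta$, and it makes $\int ds/\rho$ finite. The corresponding $\psi$ then has compact support.

Define $(Y,W)$ by (S.9). Before the support of $\psi$, $Y$ falls at the constant speed $\Lambda'(\theta)>0$. For large $K$ and then large $T$, we can therefore place the support inside $(0,T-1)$ so that $\mathcal Q(\psi)=-\eta$. By (F), all nearby paths fire. Lemma 2 and (S.8) give
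$$
\liminf\mu^{-1}\log p_-\ge-\theta K-\mathcal J(\rho)-\theta\eta .
$$
This is the required bound, since $\eta$ is arbitrary.

*Upper bound on $p_+$.* It suffices to consider paths with $\mathcal I\le\theta K+\mathcal E$, and we may assume that this is at most $2\theta K$. On any interval of length $t$, we have $\mathcal I\ge-\vartheta\,\Delta Y-t\Lambda(\vartheta)$. The choices $\vartheta=\theta$, $8\theta$ and $\theta/2$ give, for large $K$,
$$
Y\ge-C,\qquad Y\ge K/2\ \text{ on }[0,1],\qquad Y(t)\ge ct-3K. \tag{S.10}
$$
Moreover $\|\dot W\|_2\le C\sqrt K$, and $Y$ oscillates by at most $CK$ on unit intervals. For large $T$, all these paths are thus regular. By (N), only those with $\lambda^N_T\le0$ contribute to $p_+$.

Take such a path, and let $\psi$ be its Neumann ground state. By (S.8), $\mathcal I\ge\theta K+\mathcal J(\rho)$, so $\mathcal J(\rho)\le\mathcal E$. It remains to deal with the fact that $\rho$ need not vanish at its ends.

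Since $\int ds/\rho=T-1$, we have $\min\rho\le1$. Hence $\rho$ is bounded in $H^1(0,1)$, uniformly in $K$ and $T$. From $\mathcal Q(\psi)\le0$ we obtain
$$
\int Y\psi^2\le\|\dot W\|_2\|\psi^2\|_2\le C\sqrt K.
$$
By (S.10), the mass of $\psi^2$ in each of $[0,1]$ and $[T-2,T-1]$ is $O(K^{-1/2})$. So, within $O(K^{-1/2})$ of each end of $(0,1)$, there is a point where $\rho=O(K^{-1/2})$. Uniform Hölder continuity then gives $\rho(0),\rho(1)\to0$.

Every weak limit of such functions $\rho$ lies in $H_0^1$. By lower semicontinuity, $\mathcal J(\rho)\ge\mathcal E-o_K(1)$. The upper bound in Lemma 2 completes the proof. ∎

## Supplementary: proof of Theorem 1

Here $d=1$, $y=j(w-w_f)$ and $\delta M\log M\to0$. Let $m_K$ be the largest $m$ with $y\le Kh^2$, and put
$$
T_{M,K}=T_M\exp\Big(-M\int_{w_f}^{m_K/M}\Theta\,dw\Big).
$$
Since $\Theta(w_f)=\theta j$, the exponent is $-\theta\mu Y(0)+o(\mu)$, where $Y(0)$ is the rescaled level of $m_K$.

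**Lemma 4.** *From every safe state with $y\ge2Kh^2$, the mean time to leave the outer region is $T_{M,K}(1+o_K(1))$. The probability of leaving over the knee is at most $Ce^{-2\theta\mu K}$.*

*Proof. Step 1: two reduced chains.* Let $\zeta(w)=C_2(\delta/y+e^{-My})$, with $C_2$ chosen below. Consider the birth–death chains whose rates $q_+^\pm,q_-^\pm$ are evaluated at $v=V\pm\zeta$. Let $f^\pm$ solve their Poisson equations with $f^\pm(M)=0$. In terms of the increments $D_m=f^\pm(m-1)-f^\pm(m)$, these read
$$
\delta M\big[q_-^\pm(m)D_m-q_+^\pm(m)D_{m+1}\big]=1,\qquad m_K-1\le m\le M. \tag{S.11}
$$
We set $D_{M+1}=D_M$. If $\pi$ is the reversible measure of the chain, then
$$
D_m=\frac{\pi([m,M])}{\delta M\,q^\pm_-(m)\,\pi(m)}.
$$

We have $\sum_m\zeta\le CC_2(\delta M\log M+e^{-\mu K})=o_K(1)$. So the shift by $\zeta$ changes each $D_m$ by a factor $1+o_K(1)$.

Without the shift, $(q_-\pi)(m+1)=e^{\Theta(m/M)}(q_-\pi)(m)$. Laplace's method gives $\pi(m)\sim(|\Theta'(w_0)|/2\pi M)^{1/2}$ at $m=\lfloor Mw_0\rfloor$. The midpoint rule applies to sums of $\Theta$ between $w_f$ and $w_0$ with error $o(1)$, because $|\Theta''|\le Cy^{-3/2}$ there. Hence, near the knee,
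$$
D_m\sim\frac1{\delta q_0}\sqrt{\frac{2\pi}{M|\Theta'(w_0)|}}\,\exp\Big(M\int_{(m-1/2)/M}^{w_0}\Theta\,dw\Big).
$$
Summing the resulting geometric series gives $f^\pm(m_K)=T_{M,K}(1+o_K(1))$. At levels $y\ge2Kh^2$, we have $f^\pm=o_K(1)\,T_{M,K}$.

Neighboring $D_m$ have bounded ratios. Indeed, (S.11) gives $D_m\ge c/\delta M$, and hence the claim wherever $q_+\ge c$. Near $w=1$, where $q_+/q_-\le1/2$, it gives $D_m\asymp1/\delta M$.

Let $\mathbb L_{\rm K}$ be the slow part of $\mathbb L$, at the true voltage $v$. Subtract consecutive instances of (S.11), and use the fact that the shifted rates change by $O(\zeta+1/(M\sqrt y))$ between neighbors. This yields
$$
|\mathbb L_{\rm K}D_m|+|\mathbb L_{\rm K}D_{m+1}|\le C\delta MD_m\Big(|x|+\zeta+\frac1{M\sqrt y}\Big). \tag{S.12}
$$

*Step 2: correcting for the voltage.* Define
$$
R=\int_V^v\frac{du}{\kappa(u,w)},\qquad R_\pm=\int_V^v\frac{q_\pm(u,w)-q_\pm(V,w)}{-F(u,w)}\,du .
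$$
By (S.1), $|R|\le C(1+|\log y|)$, so $\delta M|R|=o(1)$. Let $\mathcal R$ be any of $R_+$, $R_-$ or $C_1\delta MR^2$. Then (S.1) also gives
$$
|\mathcal R|\le C|R|,\qquad |\mathcal R_v|\le C/\sqrt y,\qquad |\mathcal R_{vv}|+|\mathcal R_w|\le C/y, \tag{S.13}
$$
where $C$ is independent of $C_1$ for large $M$. Put
$$
u^\pm=\delta M\big(D_mR_--D_{m+1}R_+\mp C_1\delta MD_mR^2\big),\qquad \Psi^\pm=f^\pm+u^\pm+\epsilon\gamma\,u^\pm_v .
$$
Thus $\Psi^\pm=f^\pm+o(D_m)$.

We now compute $\mathbb L\Psi^\pm$. At $v=V$, monotonicity of the rates gives
$$
\pm(\mathbb L_{\rm K}f^\pm-1)\ge c\,\delta MD_m\zeta.
$$
The first two terms of $F\partial_vu^\pm$ cancel exactly the difference between $\mathbb L_{\rm K}f^\pm$ at $v$ and at $V$. Since $F\partial_vR^2=-2|x||R|$, the third term is $\pm2C_1(\delta M)^2D_m|x||R|$.

By (S.12), (S.13) and $\epsilon\le C\delta$, all remaining terms are bounded by
$$
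C\delta MD_m\big(\delta M|x||R|+\delta/y+o(1)\zeta\big).
$$
Fix a large $L\ge2\theta$, and take $\Xi$ from Lemma 1. Choose $C_1$ and $C_2$ large, and then $K$ large. In the outer region we obtain
$$
\mathbb L\Psi^+\ge1,\qquad \mathbb L(\Psi^-+D_m\Xi)\le1 . \tag{S.14}
$$

*Step 3: optional stopping.* The first inequality in (S.14) bounds the mean exit time by $T_{M,K}(1+o_K(1))$.

Over the knee, the ratio bound on $D_m$ gives
$$
D_m\Xi\ge c\,T_{M,K}\,e^{-CM(y-Kh^2)+LMy}\ge c\,T_{M,K}\,e^{2\theta\mu K}.
$$
The second inequality in (S.14), together with the bound on the mean, now gives the stated probability. The process therefore leaves through $m_K$ with probability $1-o_K(1)$. Using the second inequality once more gives the lower bound on the mean. ∎

**Lemma 5.** *Let $\eta=\delta^{1/10}$. From any state, the mean time until the neuron either fires or is in a safe state with $y\ge\eta/2$ is at most $e^{o(M)}$.*

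*Proof.* Over a time $C/\eta$, with probability tending to one, $w$ and $\int(I-F)$ both change by $o(\eta^2)$. For the integral, this follows from the corrector $\epsilon\gamma$ and Doob's inequality.

Suppose first that $y\ge\eta$, and that either $v\le v_f$ or $F(v,w)\le-\eta/2$. By (A1) and (S.2), the voltage then reaches a safe value within that time.

Otherwise $F(\cdot,w)\ge-\eta$ on $[v,v_1]$. Require $C\eta M$ closings and no openings within time $\eta^2$; none are needed if $w<w_f/2$. This has probability at least $\exp(-C\eta M\log(1/\delta))=e^{-o(M)}$. Afterwards $F\ge\eta$ from slightly below $v$ up to $v_1$, so the neuron fires within time $C/\eta$ with probability tending to one.

Repeating these trials proves the lemma. ∎

*Proof of Theorem 1.* A *cycle* starts in a safe state with $y\ge2Kh^2$ and runs until the process leaves the outer region. If it leaves into the layer, the cycle continues for a further time $T/h$.

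By Lemma 4, a cycle has mean length $T_{M,K}(1+o_K(1))$. It ends, without firing, in a state from which a new cycle starts, except with probability at most $p_++Ce^{-2\theta\mu K}$. It contains a spike with probability at least $(1-o_K(1))p_-$. Here $p_+$ and $p_-$ are maximized and minimized over entry states. After any other outcome, Lemma 5 gives a spike or a new cycle in negligible mean time.

Summing over cycles, we find
$$
\frac{(1-o_K(1))\,T_{M,K}}{p_++Ce^{-2\theta\mu K}}\le\mathbb E\tau\le\frac{(1+o_K(1))\,T_{M,K}}{p_-}. \tag{S.15}
$$
The upper bound holds from every state. The lower bound holds from every safe state with $y\ge2Kh^2$, including rest. Proposition 3 now gives (8) and part (ii).

For the exponential law, put $\hat\tau=\tau\mathcal K/T_M$. The uniform upper bound and the Markov property give $\hat\tau$ uniformly exponential tails. They also give
$$
\mathbb E(\hat\tau-t)_+\le\mathbb P(\hat\tau>t)+o(1).
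$$
Lemma 5 and the lower bound in (S.15) give, for every $t'>t$,
$$
\mathbb E(\hat\tau-t)_+\ge\mathbb P(\hat\tau>t')-o(1).
$$
Every limit law therefore has mean one, and its tail $\bar P$ satisfies $\int_t^\infty\bar P=\bar P(t)$ for almost every $t$. Hence $\bar P(t)=e^{-t}$. ∎

## Supplementary: proof of Theorem 2

Now $M\to\infty$ first, so factors $e^{o(M)}$ are harmless. Proposition 3(b) applies, because it holds along every sequence with $\delta\to0$ and $\mu\to\infty$.

Decrease $c_0$ so that $g\cdot\nabla y>0$ on the part of the fold in $\{U\le S+c_0\}$. We work in this sublevel set, and write $z=|w-w_0|$.

The function $U$ is locally Lipschitz with bounded gradient, and $H(w,\nabla U)\le0$ almost everywhere. Straight paths give $U\le Cz^2$ and $S-U\le Cy$. By (A2) and the converse Lyapunov theorem, there is a smooth function $\Upsilon\asymp z^2$ with $|\nabla\Upsilon|\le Cz$ and $g\cdot\nabla\Upsilon\le-cz^2$.

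Points with $y\to0$ and $U\le S+o(1)$ converge to $w_f$. Near $w_f$, descending from level $y$ to the fold costs
$$
(\theta+o(1))\,y. \tag{S.16}
$$
For the upper bound, move with velocity $\nabla_pH(w_f,-\theta j)$. For the lower bound, use the covector $-\theta'\nabla y$, at which $H<0$ near $w_f$ for each $\theta'\in(0,\theta)$.

**Lower bound on the firing probability.** Take a path from $w_0$ to the fold with action at most $S+\delta$. We may assume that its speed is bounded, because the Lagrangian is superlinear and slowing a fast segment lowers its action. Replace the part before its last exit from $\{z\le\sqrt\delta\}$ by a straight segment of unit duration. This adds at most $C\delta$ to the action.

We first bound the time the path spends near rest and near the fold. For $z_1\ge\sqrt\delta$, the action up to the last exit from $\{z\le z_1\}$ is at most $Cz_1^2$. The covector $c\nabla\Upsilon$ shows that this action is at least $c'\int z^2dt$. So each dyadic shell around $w_0$ takes bounded time, and the total duration is $O(\log(1/\delta))$.

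For small $y_1\ge\delta$, the action after the first entrance into $\{y\le y_1\}$ is at most $Cy_1$. The covector $-c\nabla y\,\mathbf 1_{y<y_1}$ then shows that the time spent in this set is at most $Cy_1$.

Stop the path when it first reaches $y=Kh^2-\delta$. The two time bounds give $\int dt/y\le C\log(1/\delta)$. By (S.16), the action of the stopped path is at most $S-\theta Kh^2+o(h^2)$.

Now change measure so that the slow jumps are Poisson, with the bounded deterministic intensities that realize this action. As $M\to\infty$, $w$ follows the path on the time scale $1/\delta$, and $v$ follows $\dot v=F(v,w)$. Thus $\dot x=-\kappa x+O(\delta/\sqrt y)$. The relative rate of change of $y$ is $O(\delta/y)$, which is much smaller than $\sqrt y$ for large $K$. By comparison, $|x|\le C\delta/y$.

Evaluating the rates at $v$ rather than at $V$ therefore changes the action by $O(\delta\log(1/\delta))=o(h^2)$. By the law of large numbers for the log likelihood ratio, the original process reaches an entry state, in a time independent of $M$, with probability at least
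$$
\exp\big(-MS+\theta\mu K-o(\mu)\big).
$$
Multiplying by $p_-$ and using Proposition 3(b) gives one half of (9).

**Upper bound on the firing probability.** Restrict the outer region to $\{U<S+c_0/2\}$.

*Step 1: a strict subsolution.* Let $u=A\log(\Upsilon+\delta)-\log y$ and $\omega=1/y+1/z^2$. For large $A$, wherever $\Upsilon\ge\delta$,
$$
g\cdot\nabla u\le-c/y,\qquad |\nabla u|\le C\omega,\qquad |\nabla u|^2\le C\omega/y.
$$
Given $C_3$, choose $C_4$ much larger, and put $\eta_1=C_4\delta\omega$ and $p_1=C_3\delta\nabla u/\eta_1$. Since $H(w,p)\le g\cdot p+C|p|^2$ for bounded $p$,
$$
\eta_1H(w,p_1)\le-cC_3\delta/y .
$$
Next define
$$
\eta(t)=C_5\delta\Big(\frac1t+\frac1{\max(S-t,h^2)}\Big),\qquad \psi_0=\int_0^{U}(1-\eta(t))_+\,dt+C_3\delta u .
$$
Recall that $U\le Cz^2$ and $S-U\le Cy$. For large $C_5$ and small $\delta$, it follows that $\Upsilon\geq\delta$ and $\eta_1\le\eta(U)\le1$ on the part of the outer region where $U\ge2C_5\delta$. There
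$$
\nabla\psi_0=(1-\eta)\nabla U+\eta_1p_1
$$
is a convex combination of $\nabla U$, $p_1$ and $0$. By convexity of $H$,
$$
H(w,\nabla\psi_0)\le-cC_3\delta/y. \tag{S.17}
$$
Moreover, $\psi_0=U+o(h^2)$ where $U\le S$. Where $U\geq S$, it lies between $S+(U-S)/2$ and $U$, up to $o(h^2)$. By convexity again, these properties survive mollification at a small scale depending on $\delta$. So we may take $\psi_0$ to be smooth.

*Step 2: correcting for the voltage.* Put
$$
\xi=C_6\,\delta\sqrt{(x^2+\delta^2)/y},\qquad \Psi=e^{M(\psi_0+\xi)}(1+\epsilon M\gamma\xi_v).
$$
Then $0\le\xi\le Ch^2$. By (S.1),
$$
F\xi_v\le-cC_6\delta(|x|-\delta),\qquad \epsilon M\xi_v^2=o(\delta^2/y),\qquad |\nabla_w\xi|\le CC_6\big(\delta/y+K^{-3/2}|x|\big).
$$
The Hamiltonian of the slow jumps, at voltage $v$ and covector $\nabla_w(\psi_0+\xi)$, exceeds $H(w,\nabla\psi_0)$ by at most $C(|x|+|\nabla_w\xi|)$.

Choose $C_6$, then $C_3$, then $K$ large. For large $M$, (S.3) shows that
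$$
\mathbb L\Psi\le-\delta^2M\Psi\quad\text{wherever (S.17) holds.} \tag{S.18}
$$
Add $e^{M\psi_0}\Xi$ from Lemma 1, with $L$ large. Its source term is absorbed by (S.18). The sum is thus superharmonic except near rest, where its generator is at most $CMe^{o(\mu)}$.

*Step 3: the first exit.* Apply optional stopping up to time $t_M$. Up to factors $e^{o(\mu)}$, the possible first exits from the outer region have the following probabilities.

- An exit over the knee has probability at most $e^{-MS-\mu K}$, because $\psi_0+Ly\ge S+y$ there.
- An exit with $U\ge S+h$ has probability at most $e^{-MS-Mh/2}$.
- Every other exit is at an entry state. By (S.16), $U\ge S-\theta Kh^2-o(h^2)$ there, so this has probability at most $e^{-MS+\theta\mu K}$.

*Step 4: later exits.* After an entry, except with probability $p_+$ and a superexponentially small error, the neuron has not fired and reaches a safe state with $y\ge K'h^2$ and $w=w_f+o(1)$. We claim that, for large $K'$, it then leaves the outer region again before $t_M$ with probability at most $e^{-2\theta\mu K}$.

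An exit over the knee is bounded by Lemma 1 with $D=1$ and $L$ large. An exit through $\{U=S+c_0/2\}$ has probability at most $e^{-cM}$, by Step 2.

For a return to the layer, repeat Step 2 with $\psi_0$ replaced by a smooth nonincreasing function of $y$ that equals $-cy$ for $y\le y_1$. Here $c$ and $y_1$ are small and fixed, so that (S.17) holds for $y\le y_1$. For $y\geq y_1$, the source term is at most $e^{-c'M}$. A return therefore has probability at most $\exp(-c\mu(K'-K)+C\mu)$. This proves the claim.

Combining Steps 3 and 4,
$$
\mathbb P(\tau\le t_M)\le e^{-MS+o(\mu)}\Big[e^{-\mu K}+e^{\theta\mu K}\big(p_++e^{-2\theta\mu K}\big)\Big].
$$
Proposition 3(b), with $T\to\infty$ and then $K\to\infty$, gives the other half of (9). ∎
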